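# On the number of particles that a constraint can save

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained particle filter (PF) conditions each transition on landing in a data-dependent set, and does not correct the weights for this conditioning. Such filters can avoid weight collapse in any dimension. We ask how many particles the best possible constraint saves when the filter must also remain accurate. For arbitrary nonlinear dynamics with additive Gaussian noise of covariance $\Sigma$, observed through a matrix $H$ in standard Gaussian noise, the saving in one filtering step is the factor $\det(I+H\Sigma H^\top)^{1/2}$, to leading exponential order. This is the same as the saving of the optimal proposal. The lower bound on the number of particles holds at every observation time and has a version for Euler–Maruyama kernels with Lipschitz drift. It is attained by the union of a likelihood superlevel set and a sparse grating. In linear Gaussian models, convex constraints save nothing at exponential order.

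## 1 Introduction

### 1.1 Motivation and background

The bootstrap PF collapses in high dimension unless the number of particles $N$ is very large [5]. For a single importance sampling step, $\log N$ must be about the Kullback–Leibler divergence between target and proposal [6]; see [1, 12] for analyses based on the $\chi^2$ divergence. Snyder, Bengtsson and Morzfeld [13] showed that the optimal proposal has the least weight degeneracy among proposals that depend on the previous state and the latest observation. They also showed that it still needs exponentially many particles. All these results concern correctly weighted samples.

Erdogan, Lord and Miguez [8, 9] recently proposed to run the bootstrap PF on a modified model, in which the $n$-th transition is conditioned on ending in a set $C_n$. As in the nudged PF [2], the weights ignore the modification. Their bias bounds are small when the original dynamics rarely leave the sets. Their experiments use much tighter sets, namely superlevel sets of the likelihood, and track a Lorenz 96 system with 400 variables using 100 particles.

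The earlier lower bounds do not apply to this algorithm. A particle far from the observation is moved into $C_n$ at no cost in weight, and a high superlevel set makes all weights comparable in every dimension. The price is a bias. It is therefore natural to ask: *among all constraints that keep the filter accurate, which one needs the fewest particles, and how many does it need?*

### 1.2 Contributions

We measure accuracy by the worst-case error over bounded test functions, as in [9]. Let $d$ be the state dimension and let $\mathsf I$ denote mutual information. Under the regularity assumptions below, we prove three results.

- For Gaussian transitions with any nonlinear mean, every constraint with vanishing error needs $\log N\ge \mathsf I(X_{n-1};Y_n\mid Y_{1:n-1})-o(d)$, at every time $n$. This is the exponent of the optimal proposal. A similar bound holds for kernels that satisfy a logarithmic Sobolev inequality.
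- An explicit, non-convex, compact constraint attains this exponent in one filtering step, for any prior.
- In one step of a linear Gaussian model, every accurate convex constraint needs $\log N\ge \mathsf I(X_1;Y_1)-O(d^{3/4})$. This is the exponent of the unconstrained PF.

The lower bounds concern the total error, so they allow for cancellation between bias and Monte Carlo error. To our knowledge, they are the first lower bounds on the sample size of constrained PFs.

The main idea is that an accurate constraint must contain most of the posterior mass. Its boundary then has little influence on the particles that carry weight, and these particles must move almost as they would under the optimal proposal.

### 1.3 Organization of the paper

Section 2 introduces the models and the algorithm. Section 3 states the results, and Section 4 applies them to two diffusion models. The proofs are in Section 5, and Section 6 discusses what remains open.

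## 2 Filtering under constraints

### 2.1 State space models

The signal $X_n\in\mathbb R^d$ is a Markov chain with initial law $\pi_0$ and kernels $K_n(x',\mathrm dx)=k_n(x',x)\,\mathrm dx$. The observations are
$$Y_n=HX_n+U_n\in\mathbb R^{d_y},\qquad d_y\le d,$$
where the $U_n\sim\mathcal N(0,I)$ are independent of each other and of the signal. Any nonsingular noise covariance reduces to this case by rescaling.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a measure $\mu$, we write $\mu(f)=\int f\,\mathrm d\mu$ and $\|\mu\|_1=\sup_{|f|\le1}|\mu(f)|$. The likelihood is
$$g_n(x)=g_*\exp\Big\{\tfrac12\big(d_y-|Y_n-Hx|^2\big)\Big\},\qquad g_*:=(2\pi e)^{-d_y/2}.\tag{1}$$
Let $\xi_n$ and $\pi_n$ be the laws of $X_n$ given $Y_{1:n-1}$ and $Y_{1:n}$, respectively. The optimal proposal and its weight function are
$$Q_n(x',\mathrm dx):=\frac{g_n(x)K_n(x',\mathrm dx)}{\ell_n(x')},\qquad \ell_n(x'):=K_n(x',g_n).$$

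**Definition 1.** A function $u:\mathbb R^d\to(0,\infty]$ is *$B$-regular* if $u(x)^2\le e^{B|b|^2}u(x+b)\,u(x-b)$ for all $x,b\in\mathbb R^d$.

This holds when $\log u+B|\cdot|^2/2$ is convex. The constants add under products, and mixtures of $B$-regular functions are $B$-regular by the Cauchy–Schwarz inequality.

Fix $\kappa\ge1$ with $\|H\|^2\le\kappa$. We work under one of the following assumptions.

**Assumption 1.** There is $\rho\in(0,\kappa]$ such that, for all $n$ and $x'$,

(a) $k_n(x',\cdot)$ is $\kappa$-regular, and

(b) $K_n(x',\varphi^2\log\varphi^2)\le2\rho\,K_n(x',|\nabla\varphi|^2)$ for every bounded Lipschitz $\varphi$ with $K_n(x',\varphi^2)=1$.

**Assumption 2.** $K_n(x',\cdot)=\mathcal N(F_n(x'),\Sigma)$, where $F_n$ is any Borel map and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

*Remark 1.* Assumption 2 covers nondegenerate linear stochastic differential equations (SDEs), and any nonlinear flow with Gaussian noise added once per observation interval.

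Assumption 1 covers the Euler–Maruyama kernel of $\mathrm dX=a(X)\,\mathrm dt+\sigma\,\mathrm dW$, with $a$ being $L_a$-Lipschitz, over an interval $\Delta$ divided into $J$ steps of size $h$. Indeed, this kernel is a mixture of Gaussians with covariance $\sigma^2hI$, so (a) holds if $\kappa\ge(\sigma^2h)^{-1}$. The endpoint is a Lipschitz function of $Jd$ standard Gaussian variables, with squared constant at most $\sigma^2h\sum_{j<J}(1+L_ah)^{2j}$. The Gaussian logarithmic Sobolev inequality therefore gives (b) with $\rho=\sigma^2\Delta e^{2L_a\Delta}$. Neither constant depends on $d$.

### 2.2 Constrained particle filters

A *constraint* is a sequence of Borel sets $C_n=C_n(Y_{1:n})$, depending measurably on the data, such that $\pi_0(C_0)>0$ and $C_1,C_2,\dots$ have positive Lebesgue measure. The sets may be designed with full knowledge of $\pi_n$. Following [9], let
$$\hat\pi_0=\pi_0(\,\cdot\mid C_0),\qquad \hat K_n(x',\mathrm dx)=\frac{\mathbf 1_{C_n}(x)K_n(x',\mathrm dx)}{K_n(x',C_n)}.$$
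The constrained PF draws $x_0^1,\dots,x_0^N$ independently from $\hat\pi_0$. At each time $n\ge1$ it proceeds as follows.

1. Draw $\bar x_n^i\sim\hat K_n(x_{n-1}^i,\cdot)$, independently for $i=1,\dots,N$.
2. Set $\bar\pi_n^N=\sum_iw_n^i\delta_{\bar x_n^i}$, where $w_n^i=g_n(\bar x_n^i)/\sum_jg_n(\bar x_n^j)$.
3. Draw $x_n^1,\dots,x_n^N$ independently from $\bar\pi_n^N$, and let $\hat\pi_n^N$ be their empirical measure.

Its error is
$$\mathcal E_n:=\sup_{|f|\le1}\mathbb E\Big[\big|\hat\pi_n^N(f)-\pi_n(f)\big|\ \Big|\ Y_{1:n}\Big].$$
This is the quantity bounded in [9, Theorem 3], with $p=1$. The supremum can be restricted to a countable family of simple functions, so $\mathcal E_n$ is a measurable function of the data. Probabilities in the theorems refer to data generated by the original model.

## 3 The sample size of constrained filters

### 3.1 A lower bound for every constraint

Define
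$$D_n:=\log\frac{g_*}{\xi_n(g_n)},\qquad
\lambda:=\begin{cases}\frac\rho2\|H\|_F^2&\text{under Assumption 1,}\\[2pt] \frac12\log\det(I+H\Sigma H^\top)&\text{under Assumption 2.}\end{cases}$$
Since $\xi_n(g_n)$ is the predictive density of $Y_n$, we have $\mathbb ED_n=\mathsf I(X_n;Y_n\mid Y_{1:n-1})$. Under Assumption 2 we also have $\mathbb ED_n-\lambda=\mathsf I(X_{n-1};Y_n\mid Y_{1:n-1})$. These are the mean divergences that govern the sample sizes of the bootstrap and optimal proposals, respectively [6].

**Theorem 1.** *Let Assumption 1 or Assumption 2 hold. There is a universal constant $\varepsilon_0>0$ such that, for $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in(0,1)$, there are constants $c=c(\kappa)$ and $c'=c'(\kappa,\varepsilon,\delta)$ with the following property. For every prior, every constraint and all $n,N\ge1$, with probability at least $1-\delta$,*
$$\mathcal E_n\le\varepsilon\quad\Longrightarrow\quad\log N\ \ge\ D_n-\lambda-c\,\varepsilon^{1/8}d-c'\sqrt d.$$

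See Sections 5.1 and 5.2 for the proof. The theorem needs no filter stability, and no accuracy at times before $n$.

**Corollary 1.** *Let $d\to\infty$ along a sequence of models that satisfy Assumption 1 or 2 with fixed $\kappa$, and suppose $\mathbb E|Y_n|^4=O(d^2)$. If $\mathcal E_n\to0$ in probability, then*
$$\log N\ge \mathsf I(X_n;Y_n\mid Y_{1:n-1})-\lambda-o(d).$$
*Under Assumption 2, the right-hand side is $\mathsf I(X_{n-1};Y_n\mid Y_{1:n-1})-o(d)$.*

*Proof.* Let $\phi$ be the standard Gaussian density. Then $D_n\le\log\{\phi(Y_n)/\xi_n(g_n)\}+|Y_n|^2/2$, and the ratio in braces has mean 1. Hence $\mathbb E(D_n)_+^2=O(d^2)$.

Put $t=\log N+\lambda+c\varepsilon^{1/8}d+c'\sqrt d$. Theorem 1 gives $\mathbb P(D_n>t)\le\delta+o(1)$, so $\mathbb ED_n\le t+O(d)\sqrt{\delta+o(1)}$ by the Cauchy–Schwarz inequality. Let $d\to\infty$ and then $\varepsilon,\delta\to0$. ∎

### 3.2 An optimal constraint

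We now consider one filtering step, as in [1, 5, 12, 13]. The prior is arbitrary, so this covers any step started from exact samples of the previous filter.

For $L>0$ and an integer $m\ge1$, define a likelihood superlevel set $\mathcal L$ and a grating $\mathcal R_m$ of density $\eta$ by
$$\mathcal L=\{x:|Y_1-Hx|^2\le d_y+L\sqrt{d_y}\},\qquad \mathcal R_m=\{x:mx_1\in\mathbb Z+[0,\eta]\},$$
where $x_1$ is the first coordinate of $x$ and $\eta=\min\{1,\exp(-\lambda+2L\sqrt{d_y})\}$. The constraint is
$$C_0=\{|x|\le m\},\qquad C_1=(\mathcal L\cup\mathcal R_m)\cap\{|x|\le m\}.\tag{2}$$

**Theorem 2.** *Let Assumption 2 hold and let $\varepsilon,\delta\in(0,1)$. There is $L=L(\varepsilon,\delta)$ such that, with probability at least $1-\delta$, the following holds. If*
$$\log N\ge(D_1-\lambda)_++3L\sqrt{d_y},$$
*then the compact constraint (2) yields $\mathcal E_1\le\varepsilon$ for all sufficiently large $m$. Without any constraint, $\log N\ge(D_1)_++3L\sqrt{d_y}$ suffices.*

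See Section 5.3 for the proof. The last assertion is known [6] and is included for comparison.

The bias of a constrained filter comes from the dependence of $K_1(x',C_1)$ on $x'$. The grating makes this normaliser almost equal to $\eta$ for the relevant $x'$. Particles in the grating but outside $\mathcal L$ receive negligible total weight. The device is a set-valued relative of defensive mixtures [10] and rejection control [11].

*Remark 2.* When $\lambda$ is of order $d$, the normaliser $\eta$ is exponentially small, so the bias bounds of [8, 9] give no information about (2). Also, rejection sampling from $\hat K_1$ takes about $1/\eta$ trials per particle. The saving is therefore in particles, not in simulations of the signal.

### 3.3 Convex constraints

The superlevel sets of (1) are convex, as are boxes, ellipsoids and half-spaces. In Gaussian models, none of these can replace (2).

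**Theorem 3.** *Let Assumption 2 hold, let $F_1(X_0)$ be Gaussian with covariance $P$, where $\kappa^{-1}I\preceq P\preceq\kappa I$, and let $C_0=\mathbb R^d$. For $\delta\in(0,1)$ there is $c=c(\kappa,\delta)$ such that, with probability at least $1-\delta$, for every convex $C_1$ and every $N$,*
$$\mathcal E_1\le\varepsilon_0\quad\Longrightarrow\quad\log N\ge D_1-c\,d^{3/4}.$$

See Section 5.4 for the proof.

## 4 Two examples

### 4.1 A Brownian signal

Let $H=I$, $X_0\sim\mathcal N(0,pI)$ and $K_1(x',\cdot)=\mathcal N(x',sI)$, with $p,s>0$ fixed. Then $D_1=\frac d2\log(1+s+p)+O_{\mathbb P}(\sqrt d)$ and $\lambda=\frac d2\log(1+s)$. Theorems 1–3 determine the infimum of the rates $\lim d^{-1}\log N$ for which $\mathcal E_1\to0$ in probability is achievable.

| Constraint | Optimal rate | Value for $s=0.1$, $p=0.27$ |
|---|---|---|
| None | $\frac12\log(1+s+p)$ | 0.157 |
| Best convex $C_1$ | $\frac12\log(1+s+p)$ | 0.157 |
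| Best constraint | $\frac12\log\big(1+\frac p{1+s}\big)$ | 0.110 |

The value $s=0.1$ corresponds to the noise levels and observation interval in [9], and $p=0.27$ is approximately the resulting stationary Kalman variance.

### 4.2 An arbitrary Lipschitz drift

Take the Euler–Maruyama kernel of Remark 1, with $H=I$, $L_ah<1$, $|a(0)|^2=O(d)$ and $\mathbb E|X_0|^4=O(d^2)$. Fix $n\ge2$, and put $s=\sigma^2\Delta$ and $\alpha=(1-L_ah)^{2J}\ge1-2L_a\Delta$.

Let $\mathsf N$ be the entropy power, normalised so that $\mathsf N(\mathcal N(0,sI))=s$. It is superadditive for conditionally independent summands [7]. The map $x\mapsto x+ha(x)$ is bi-Lipschitz with Jacobian at least $(1-L_ah)^d$. Hence
$$\mathsf N(X_n\mid Y_{1:n-1})\ge\alpha\{\mathsf N(X_{n-1}\mid Y_{1:n-1})+s\},\qquad \mathsf N(X_{n-1}\mid X_{n-2})\ge\alpha s.$$
Assumption 1(b) bounds the covariance of the kernel by $\rho I$, so $\mathsf I(X_{n-1};Y_{n-1}\mid X_{n-2})\le\frac d2\log(1+\rho)$. Therefore
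$$\mathsf N(X_{n-1}\mid Y_{1:n-1})\ge\mathsf N(X_{n-1}\mid X_{n-2},Y_{n-1})\ge\frac{\alpha s}{1+\rho}.$$
Apply superadditivity once more, to $Y_n=X_n+U_n$. By Corollary 1, any constraint with $\mathcal E_n\to0$ in probability needs
$$\liminf_{d\to\infty}\frac{\log N}d\ \ge\ \frac12\log\Big(1+\alpha s+\frac{\alpha^2s}{1+\rho}\Big)-\frac\rho2\ =\ \frac{\sigma^2\Delta}2+O(\Delta^2).$$
For short observation intervals, exponentially many particles are thus necessary for every Lipschitz drift.

## 5 Proofs

We use three standard facts about Gaussian measures; see, e.g., [4].

- **(G1)** A Gaussian law $\mu$ with covariance at most $\kappa I$ satisfies the inequality of Assumption 1(b) with $\rho=\kappa$. It also satisfies Talagrand's inequality $W_2^2(\mu',\mu)\le2\kappa\,\mathrm{KL}(\mu'\|\mu)$.
- **(G2)** If $U\sim\mathcal N(0,I)$ and $G$ is a matrix, then $\mathbb P(|GU|>\|G\|_F+L\|G\|)\le e^{-L^2/2}$.
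- **(G3)** The standard Gaussian measure $\gamma$ satisfies $\gamma((1-t)A+tA')\ge\gamma(A)^{1-t}\gamma(A')^t$ for convex sets $A,A'$ and $t\in[0,1]$.

### 5.1 Ancillary results

The first lemma replaces an indicator function by a Lipschitz cutoff. Its symmetric random steps, with variance of order $1/d$, are borrowed from conductance estimates for random walk Metropolis algorithms; see [3].

**Lemma 1.** *Let $B\ge1$, $b\sim\mathcal N(0,(4Bd)^{-1}I)$, let $A$ be a Borel set and put $\omega(x)=\mathbb P(x+b\in A)$.*

*(i) If a probability measure $\pi$ has a $B$-regular density, then $\pi(1-\omega)\le2\pi(A^c)^{1/2}$.*

*(ii) Let $u$ be $B$-regular and put $\beta=\int_A(1-\omega)u\,\mathrm dx$. There is a Lipschitz function $\chi:\mathbb R^d\to[0,1]$, vanishing at distance greater than 1 from $A$, such that*
$$\int|\chi^2-\mathbf 1_A|\,u\,\mathrm dx\le16\beta,\qquad\int|\nabla\chi|^2u\,\mathrm dx\le2^{12}Bd\,\beta.$$

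*Proof.* (i) Let $p$ be the density. Regularity gives
$$\int \frac{p(x-b)^2}{p(x)}\,\mathrm dx\le e^{B|b|^2}\int p(x-2b)\,\mathrm dx=e^{B|b|^2}.$$
By the Cauchy–Schwarz inequality,
$$\pi(1-\omega)=\mathbb E\int_{A^c}p(x-b)\,\mathrm dx\le\big(\pi(A^c)\,\mathbb Ee^{B|b|^2}\big)^{1/2}.$$
Finally, $\mathbb Ee^{B|b|^2}=(1-\frac1{2d})^{-d/2}\le\sqrt2$.

(ii) Suppose that $\omega(x)\ge3/4$. Markov's inequality gives $\mathbb P(B|b|^2>1)\le1/4$. So, with probability at least $1/4$, we have $x+b\in A$, $x-b\in A$ and $B|b|^2\le1$. In particular, $x$ is within distance 1 of $A$. On this event, $u(x+b)+u(x-b)\ge2e^{-1/2}u(x)\ge u(x)$. Taking expectations yields
$$u(x)\le8\,\mathbb E[(u\mathbf 1_A)(x+b)].$$
Integrate this inequality over $E_1=A^c\cap\{\omega\ge3/4\}$ to obtain $\int_{E_1}u\,\mathrm dx\le8\beta$. For $E_2=A\cap\{\omega\le7/8\}$, the definition of $\beta$ gives $\int_{E_2}u\,\mathrm dx\le8\beta$.

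Let $\chi=\min\{1,(8\omega-6)_+\}$. Outside $E_1\cup E_2$ we have $\chi=\mathbf 1_A$ and $\nabla\chi=0$. Differentiating the Gaussian density shows that $|\nabla\omega|^2\le4Bd$, so $|\nabla\chi|^2\le2^8Bd$ almost everywhere. Both bounds follow. ∎

For the rest of this subsection, fix $n$ and the data, and drop the time index. Expectations refer to the algorithm. Set $\varepsilon_0=10^{-12}$ and suppose that, for some Borel set $T$,
$$\mathcal E_n\le\varepsilon\le\varepsilon_0,\qquad\pi(T)\ge1-\theta,\qquad\theta:=\sqrt\varepsilon.\tag{3}$$
Resampling is conditionally unbiased, so Jensen's inequality gives
$$\mathbb E|\bar\pi^N(f)-\pi(f)|\le\varepsilon\qquad\text{whenever }|f|\le1.\tag{4}$$

Call $x^i:=x^i_{n-1}$ the *parents*, and let $S=\sum_jg(\bar x^j)$ and $S_i=S-g(\bar x^i)$. Choose $q>0$ with $\pi(g>q)\le\theta\le\pi(g\ge q)$. Define
$$A=C\cap T\cap\{g\le q\},\qquad \nu=\sum_{i=1}^N\mathbb E\left[\frac{\delta_{x^i}}{K(x^i,C)(S_i+q)}\right],$$
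$$\Lambda(\mathrm dx',\mathrm dx)=\nu(\mathrm dx')\,k(x',x)g(x)\,\mathrm dx,\qquad \Pi=\mathbb E\sum_iw^i\delta_{(x^i,\bar x^i)}.$$
The measure $\nu$ is $\sigma$-finite. The second marginal of $\Lambda$ has density $u(x)=g(x)\int\nu(\mathrm dx')k(x',x)$. Both $u$ and the density of $\pi$ are $2\kappa$-regular.

The probability measure $\Pi$ is the law of a resampled particle and its parent. The next lemma shows that $\Pi$ is close to the restriction of $\Lambda$ to $\{x\in A\}$, whatever the value of $N$.

**Lemma 2.** *Under (3), we have $\pi(A^c)\le3\theta$, $\ \mathbf 1_A(x)\Lambda\le\Pi$, and $\int_Au\,\mathrm dx\ge1-6\theta$.*

*Proof.* Since $\bar\pi^N(C^c)=0$, inequality (4) gives $\pi(C^c)\le\varepsilon$. This proves the first claim.

Given the parents, $\bar x^i$ and $S_i$ are independent. Hence, for $f\ge0$,
$$\int f(x',x)\mathbf 1_A(x)\,\mathrm d\Lambda=\sum_i\mathbb E\left[f(x^i,\bar x^i)\mathbf 1_A(\bar x^i)\frac{g(\bar x^i)}{S_i+q}\right].$$
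If $\bar x^i\in A$, then $S\le S_i+q\le S+q$. The left inequality proves the second claim. The right one gives
$$\int_Au\,\mathrm dx\ge\mathbb E\bar\pi^N(A)-\mathbb E\frac q{S+q}\ge1-3\theta-\varepsilon-\mathbb E\frac q{S+q}.\tag{5}$$

Next we show that $\mathbb E\max_iw^i\le\varepsilon$. Take a finite partition $\{A_j\}$ with $\pi(A_j)\le\tau$, and apply (4) to $f=\sum_j\sigma_j\mathbf 1_{A_j}$, where the $\sigma_j$ are independent random signs. Since $\mathbb E_\sigma|\sum_j\sigma_ja_j|\ge\max_j|a_j|$ for any reals $a_j$, we obtain $\varepsilon\ge\mathbb E\max_iw^i-\tau$. As $\pi$ has no atoms, we can let $\tau\to0$.

If some particle has $g(\bar x^i)\ge q$, then $q/(S+q)\le\max_iw^i$. By (4), applied to $\mathbf 1_{\{g\ge q\}}$, the probability that there is no such particle is at most $\varepsilon/\theta=\theta$. Thus $\mathbb E[q/(S+q)]\le\varepsilon+\theta$, and (5) proves the last claim. ∎

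**Lemma 3.** *Assume (3) and put $M=2^{18}\kappa\varepsilon^{1/4}d$. There is a Borel set $\mathcal G$ that contains a parent with probability at least $1/2$ and has the following property. For each $x'\in\mathcal G$ there is a bounded Lipschitz function $\varphi$, vanishing at distance greater than 1 from $T$, such that*
$$Q(x',\varphi^2)=1,\qquad Q(x',|\nabla\varphi|^2)\le M.$$

*Proof.* Apply Lemma 1 to $A$ and $u$, with $B=2\kappa$. By Lemma 2, inequality (4) and Lemma 1(i),
$$\beta\le\mathbb E\bar\pi^N(1-\omega)\le\varepsilon+2\sqrt{3\theta}\le5\varepsilon^{1/4}.$$
Let $\mathcal G=\{x':Q(x',|\nabla\chi|^2)<M\,Q(x',\chi^2)\}$. For $x'\in\mathcal G$, the function $\varphi=\chi/Q(x',\chi^2)^{1/2}$ has the required properties.

Since $\Lambda(\mathrm dx',\mathrm dx)=\nu(\mathrm dx')\ell(x')Q(x',\mathrm dx)$, Lemma 1(ii) gives
$$\Lambda(\mathcal G^c\times A)\le16\beta+\int_{\mathcal G^c\times\mathbb R^d}\chi(x)^2\,\mathrm d\Lambda\le16\beta+\frac1M\int|\nabla\chi|^2u\,\mathrm dx\le16\beta+\frac14.$$
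By Lemma 2, the probability that $\mathcal G$ contains a parent is at least
$$\Pi(\mathcal G\times\mathbb R^d)\ge\Lambda(\mathcal G\times A)\ge1-6\theta-16\beta-\tfrac14\ge\tfrac12.\qquad∎$$

### 5.2 Proof of Theorem 1

Let $r(x)=Y_n-Hx$. Put $G=H^\top$ under Assumption 1. Under Assumption 2, put $G=\Omega^{1/2}$, where $\Omega=I+H\Sigma H^\top$. Choose $L$ with $2e^{-L^2/2}=\theta\delta/2$, and let
$$T=\big\{x:\ |r(x)|\le\sqrt{d_y}+L,\quad|Gr(x)|\le\|G\|_F+L\|G\|\big\}.\tag{6}$$
Since $r(X_n)=U_n$, fact (G2) gives $\mathbb E\pi_n(T^c)\le\theta\delta/2$. Hence $\pi_n(T)\ge1-\theta$ with probability at least $1-\delta/2$.

Fix data for which (3) holds. We claim that every $x'\in\mathcal G$ satisfies
$$\log\ell_n(x')\ge\log g_*-\lambda-R.\tag{7}$$
Here and below, $R$ denotes a quantity of the form $c\varepsilon^{1/8}d+c'\sqrt d$, with constants as in the theorem.

Take $\varphi$ from Lemma 3, and write $K=K_n(x',\cdot)$, $Q=Q_n(x',\cdot)$, $\ell=\ell_n(x')$ and $\mu=\varphi^2Q$. On the support of $\mu$, the inequalities in (6) hold with $L'=L+\sqrt\kappa$ in place of $L$.

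*Proof of (7) under Assumption 1.* We have $\mu=\tilde\varphi^2K$, where $\tilde\varphi=\varphi\sqrt{g_n/\ell}$ is bounded and Lipschitz, with
$$\nabla\tilde\varphi=\sqrt{g_n/\ell}\,\big(\nabla\varphi+\tfrac12\varphi H^\top r\big).$$
Assumption 1(b) and Minkowski's inequality yield
$$\mathrm{KL}(\mu\|K)\le\frac\rho2\Big(2\sqrt M+\|H\|_F+L'\sqrt\kappa\Big)^2\le\lambda+R.$$
On the other hand,
$$\mathrm{KL}(\mu\|K)=\mathrm{KL}(\mu\|Q)+\mu(\log g_n)-\log\ell\ge\mu(\log g_n)-\log\ell.$$
By (1), $\mu(\log g_n)\ge\log g_*-L'\sqrt{d_y}-L'^2/2$. This proves (7).

*Proof of (7) under Assumption 2.* The law $Q$ is Gaussian with covariance at most $\kappa I$, so (G1) gives $W_2(\mu,Q)\le2\kappa\sqrt M$. Consequently,
$$Q(|Gr|^2)^{1/2}\le\mu(|Gr|^2)^{1/2}+\|GH\|\,W_2(\mu,Q)\le\sqrt{\operatorname{tr}\Omega}+L'\|G\|+2\kappa\|GH\|\sqrt M.$$
Let $z=Y_n-HF_n(x')$. Under $Q$, the residual $r$ has law $\mathcal N(\Omega^{-1}z,\,I-\Omega^{-1})$, so
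$$Q(|Gr|^2)=z^\top\Omega^{-1}z+\operatorname{tr}\Omega-d_y.$$
Since $\|\Omega\|\le1+\kappa^2$, the last two displays give $z^\top\Omega^{-1}z\le d_y+R$. Claim (7) now follows from
$$\ell_n(x')=g_*\exp\Big\{-\lambda+\tfrac12\big(d_y-z^\top\Omega^{-1}z\big)\Big\}.\tag{8}$$

*Conclusion.* Work under the joint law of the data and the algorithm. Given $Y_{1:n-1}$, the parents are independent of $Y_n$. As functions of $Y_n$, both $\ell_n(x')$ and $\xi_n(g_n)$ are probability densities, and the latter is the conditional density of $Y_n$. Hence $\mathbb E[\ell_n(x^i)/\xi_n(g_n)]=1$ for each $i$. By Markov's inequality, the event
$$E=\Big\{\max_i\ell_n(x^i)\ge(4N/\delta)\,\xi_n(g_n)\Big\}$$
has probability at most $\delta/4$.

Let $E'$ be the event that (3) holds and $D_n-\lambda-R\ge\log(4N/\delta)$, with $R$ as in (7). Lemma 3 and (7) show that $\mathbb P(E\mid Y_{1:n})\ge1/2$ on $E'$. Thus $\mathbb P(E')\le\delta/2$. Add the probability that $\pi_n(T)<1-\theta$, and absorb $\log(4/\delta)$ into $c'\sqrt d$. ∎

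### 5.3 Proof of Theorem 2

The particles $\bar x_1^i$ are independent, with a common law $\hat\xi^m$. Define
$$W=\frac{\eta\,g_1}{\xi_1(g_1)},\qquad\mu_m=W\hat\xi^m,\qquad\mathsf h=\eta+(1-\eta)\mathbf 1_{\mathcal L},$$
$$T_0=\Big\{x:\big||Y_1-Hx|^2-d_y\big|\le L\sqrt{d_y}\Big\}\subseteq\mathcal L.$$

*Step 1: the limit of a fine grating.* For every integrable $f$ we have $\int_{C_1}f\,\mathrm dx\to\int\mathsf hf\,\mathrm dx$ as $m\to\infty$. Indeed, $\int_{\mathcal R_m}f\,\mathrm dx\to\eta\int f\,\mathrm dx$ holds for indicators of boxes, and so for all integrable $f$ by density.

In particular, $K_1(x',C_1)\to K_1(x',\mathsf h)\ge\eta$ for each $x'$. Also, $\|\hat\pi_0-\pi_0\|_1\to0$ and $W$ is bounded. Dominated convergence gives, for bounded $f$,
$$\mu_m(f)\to\mu(f):=\mathbb E\left[f(X_1)\,\mathsf h(X_1)\frac{\eta}{K_1(X_0,\mathsf h)}\ \Big|\ Y_1\right].$$
Note that $\mu\le\pi_1$. For each $x'$, the restriction of $\hat K_1(x',\cdot)$ to $\mathcal L$ converges in total variation. Hence we also have $\|\mathbf 1_{T_0}(\mu_m-\mu)\|_1\to0$.

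*Step 2: the bias.* Let $\alpha=1-\mu(T_0)$. Then $\|\mathbf 1_{T_0}\mu-\pi_1\|_1=\alpha$ and $\mu(T_0^c)\le\alpha$.

Both $|U_1|^2$ and the quadratic form in (8), evaluated at $x'=X_0$, have the $\chi^2_{d_y}$ law. By Chebyshev's inequality, with probability at least $1-4/L^2$,
$$X_1\in T_0\qquad\text{and}\qquad\ell_1(X_0)\le g_*e^{-\lambda+L\sqrt{d_y}/2}.$$
Since $g_1\ge g_*e^{-L\sqrt{d_y}/2}$ on $\mathcal L$, on this event we have $K_1(X_0,\mathcal L)\le e^{-\lambda+L\sqrt{d_y}}$. If $\eta<1$, it follows that
$$1-\frac\eta{K_1(X_0,\mathsf h)}\le\frac{K_1(X_0,\mathcal L)}\eta\le e^{-L}.$$
If $\eta=1$, the left-hand side is zero. In both cases $\mathbb E\alpha\le4/L^2+e^{-L}$. For $L=L(\varepsilon,\delta)$ large enough, we therefore have $\alpha\le\varepsilon/16$ with probability at least $1-\delta$.

*Step 3: the Monte Carlo error.* We truncate the weights, as in [6]. Fix the data, and let $\mathcal I(f)=N^{-1}\sum_i(Wf)(\bar x_1^i)$ and
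$$W_*=\sup_{T_0}W\le\exp\big\{D_1-\lambda+\tfrac52L\sqrt{d_y}\big\}.$$
Split $f$ over $T_0$ and $T_0^c$, and bound the variance on $T_0$. For $|f|\le1$ this gives
$$\mathbb E|\mathcal I(f)-\pi_1(f)|\le\mu_m(T_0^c)+\|\mathbf 1_{T_0}\mu_m-\pi_1\|_1+\sqrt{\mu_m(1)W_*/N}.$$
Moreover, $|\bar\pi_1^N(f)-\mathcal I(f)|\le|\mathcal I(1)-1|$, and resampling adds at most $N^{-1/2}$ to the error. Therefore
$$\limsup_{m\to\infty}\mathcal E_1\le4\alpha+2\sqrt{W_*/N}+N^{-1/2}\le\varepsilon/4+3e^{-L/4},$$
which is less than $\varepsilon$ for large $L$. The same argument with $\eta=1$ and $\mu_m=\mu=\pi_1$ proves the assertion for the unconstrained PF. ∎

### 5.4 Proof of Theorem 3

After an affine change of coordinates we may assume that $\Sigma=I$ and $Z:=F_1(X_0)\sim\mathcal N(0,P)$. This replaces $\kappa$ by $\kappa^2$, and preserves $D_1$, $\mathcal E_1$ and convexity. Below, $c$ denotes constants that depend only on $\kappa$ and $\delta$.

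The posterior is $\pi=\mathcal N(\bar m,\bar P)$, where $\bar P=((I+P)^{-1}+H^\top H)^{-1}$. Given $X_1=x$, the law of $Z$ is $\mathcal N(\Gamma x,\Gamma)$, where $\Gamma=P(I+P)^{-1}\prec I$. The eigenvalues of $\bar P$ and $\Gamma$ lie in $[1/c,c]$.

Take $\varepsilon=\varepsilon_0$ and $T$ as in (6). Since $\mathbb E|\bar m|^2\le\mathbb E|X_1|^2\le cd$, with probability at least $1-\delta$ we have both $\pi(T)\ge1-\theta$ and $|\bar m|\le c\sqrt d$. Fix such data, and fix $N$ and a convex set $C=C_1$ with $\mathcal E_1\le\varepsilon_0$.

*Step 1: accuracy makes a convex function nearly constant.* Let
$$V(s,z)=-\log\gamma(sC-z)=-\log\int_Cs^d\phi(sx-z)\,\mathrm dx,\qquad v=V(1,\cdot).$$
By (G3) and the convexity of $C$, the function $V$ is convex on $(0,\infty)\times\mathbb R^d$. Differentiating under the integral shows that $\mathcal N(z,I)$ conditioned on $C$ has mean $z-\nabla v$ and covariance $I-\nabla^2v$. In particular, $0\preceq\nabla^2v\preceq I$. Differentiating in $s$ then gives
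$$\partial_sV(1,z)=|\nabla v|^2-\operatorname{tr}\nabla^2v-z\cdot\nabla v.\tag{9}$$

Define $\psi(x)=\mathbb E[e^{v(Z)}\mid X_1=x]$. Since $\nabla^2v\preceq I$ and $\Gamma\prec I$, this function is finite and can be differentiated twice under the expectation. It is convex because $e^v$ is.

The parent–child pairs are independent and identically distributed, and $K_1(x',C)=e^{-v(F_1(x'))}$. So, with $p$ the density of $\pi$, the function $u$ of Section 5.1 satisfies
$$\bar\psi:=\frac up=a_N\,\xi_1(g_1)\,\psi,\qquad a_N=N\,\mathbb E\frac1{S_1+q}\le\frac Nq.\tag{10}$$
Lemma 2 and (4) give $\pi(|\mathbf 1_A\bar\psi-1|)\le7\theta$. By Markov's inequality, the set
$$A'=\big\{x:\ \tfrac12\le\bar\psi(x)\le\tfrac32,\quad|x-\bar m|^2\le100\operatorname{tr}\bar P\big\}$$
has $\pi(A')\ge1-14\theta-0.01\ge0.98$.

*Step 2: there is $x\in A'$ with $\operatorname{tr}\nabla^2\psi(x)\le c\sqrt d\,\psi(x)$.* Let $t=1/(50\sqrt d)$. Take independent $X\sim\pi$, $\zeta\sim\mathcal N(0,\bar P)$ and $\tau$ uniform on $[-\frac12,\frac12]$, and write $X^{(s)}=X+s\sqrt t\,\zeta$.

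For $|s|\le1$, the divergence of the law of $X^{(s)}$ from $\pi$ is at most $dt^2/4$. By Pinsker's inequality, $\mathbb P(X^{(s)}\in A')\ge0.96$. Thus $X^{(-1)}$, $X^{(1)}$ and $X^{(\tau)}$ all lie in $A'$ with probability at least $0.88$.

If $X^{(\pm1)}\in A'$, the convex function $f(s)=\bar\psi(X^{(s)})$ takes values in $[0,\frac32]$ on $[-1,1]$. Hence $\int_{-1/2}^{1/2}f''\le6$, and
$$\mathbb P\big(X^{(\pm1)}\in A',\ f''(\tau)>60\big)\le0.1.$$
Here $f''(\tau)=t\,\zeta^\top\Theta\zeta$, where $\Theta=\nabla^2\bar\psi(X^{(\tau)})\succeq0$.

Given $(\tau,X^{(\tau)})$, the vector $\zeta$ is Gaussian with covariance $\Xi=\bar P/(1+\tau^2t)\succeq\bar P/2$. Put $\vartheta=\operatorname{tr}(\Theta\Xi)$. Whatever the conditional mean, for $a>0$,
$$\mathbb E\big[e^{-a\zeta^\top\Theta\zeta}\mid\tau,X^{(\tau)}\big]\le\det(I+2a\Theta\Xi)^{-1/2}\le(1+2a\vartheta)^{-1/2}.$$
Taking $a=100/\vartheta$ when $\vartheta>0$ shows that $\mathbb P(\zeta^\top\Theta\zeta<\vartheta/100)\le e/\sqrt{201}<0.2$.

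With probability at least $0.88-0.1-0.2>0$, we thus have $X^{(\tau)}\in A'$ and $\vartheta\le6000/t$. Since $\bar\psi\ge\frac12$ on $A'$, such a point $x=X^{(\tau)}$ has the required property.

*Step 3: at this point, $\log\psi(x)\le cd^{3/4}$.* Let $\langle\cdot\rangle$ denote expectation under the law $\psi(x)^{-1}e^{v(z)}\,\mathcal N(\Gamma x,\Gamma)(\mathrm dz)$. Put
$$\Upsilon=\langle\nabla v\nabla v^\top+\nabla^2v\rangle\succeq0,\qquad\mathcal D=\operatorname{tr}\Upsilon.$$
Since $\nabla^2\psi(x)=\psi(x)\,\Gamma\Upsilon\Gamma$, Step 2 gives $\mathcal D\le c\sqrt d$. Gaussian integration by parts and the Cauchy–Schwarz inequality give, respectively,
$$\langle\nabla v\cdot(z-\Gamma x)\rangle=\operatorname{tr}(\Gamma\Upsilon)\le\mathcal D,\qquad|\langle\nabla v\rangle|\le\sqrt{\mathcal D}.\tag{11}$$

Let $s_1^{-2}$ be the least eigenvalue of $\bar P$. Then $\pi$ is the mixture of the laws $\mathcal N(z_1,s_1^{-2}I)$ over $z_1\sim\mathcal N(\bar m,\bar P-s_1^{-2}I)$. As $\pi(C^c)\le\varepsilon_0$, Markov's inequality provides $z_1$ with $|z_1|\le c\sqrt d$ and $\mathcal N(z_1,s_1^{-2}I)(C)\ge\frac12$. The latter means that $V(s_1,s_1z_1)\le\log2$.

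The convex function $V$ lies above its tangent plane at $(1,z)$. Evaluating this inequality at $(s_1,s_1z_1)$ and using (9) yields
$$v(z)\le\log2+(1-s_1)\big(|\nabla v|^2-\operatorname{tr}\nabla^2v\big)+s_1\nabla v\cdot(z-z_1).$$
By Jensen's inequality, $\log\psi(x)=-\log\langle e^{-v}\rangle\le\langle v\rangle$. Together with (11), this gives
$$\log\psi(x)\le\log2+(|1-s_1|+s_1)\mathcal D+s_1\sqrt{\mathcal D}\,|\Gamma x-z_1|\le c\,d^{3/4}.$$

*Conclusion.* The set $A\subseteq T\cap\{g_1\le q\}$ is not empty, so $q\ge g_*e^{-c\sqrt d}$. By (10),
$$\tfrac12\le\bar\psi(x)\le\frac{N\xi_1(g_1)\psi(x)}q\le N\exp\{-D_1+c\,d^{3/4}\}.\qquad∎$$

## 6 Conclusions

With Gaussian transition noise, the best accurate constraint has the same one-step sample size exponent as the optimal proposal. In linear Gaussian models, convex constraints do not improve on the bootstrap exponent. A constraint that prevents weight collapse with few particles therefore does so at the price of an error that does not vanish as the dimension grows.

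These results concern the whole filtering law and an exact implementation of the constraint, and the constants have not been optimised. They do not conflict with the experiments in [9], which use barrier functions and measure the error of a point estimate.

Three questions remain open. Theorem 1 holds at all times, but we have proved it sharp only for one step, and the optimal exponent over several steps may be larger. For non-Gaussian kernels we have only the lower bound. Finally, our argument does not cover sets that are randomised or that depend on the particles.
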